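\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{\Large\bf Bloc Voting and the Median Ballot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Calver, Pallan, Park and Wilson: when an odd number of voters with single-peaked preferences elect at least half of the candidates by Bloc voting, the winners are adjacent and each of them beats each loser head-to-head. The proof sorts the ballots from left to right and shows that the middle ballot is the winning set. For $k$ winners out of $m$ candidates, it applies equally to any winning set that contains all the candidates in positions $k+1$ through $m-k$, and so it also gives their stability result for smaller committees. Ties in the vote totals are allowed.
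\end{abstract}

\noindent{\footnotesize {\bf Keywords:} Bloc voting; single-peaked preferences; Gehrlein-stability; median\\
{\bf Mathematics Subject Classification (2020):} 91B12; 91B14}

\section{Introduction}

In a Bloc election for $k$ seats, every voter names $k$ of the $m$ candidates, and the seats go to the candidates named most often. The count never looks at head-to-head contests, and in general a majority may prefer a loser to a winner. A set whose members beat all other candidates head-to-head is called Gehrlein-stable.

Calver, Pallan, Park and Wilson \cite{CPPW} studied Bloc elections with an odd number of voters whose preferences are single-peaked along a left-to-right spectrum. Their main result is that if $k\ge\lceil m/2\rceil$, the winning set is adjacent and Gehrlein-stable. For smaller $k$, they show that an adjacent winning set is Gehrlein-stable if it leaves at most $k$ candidates on each side. Their proof begins by establishing adjacency. It then bounds the contest between two candidates $k$ places apart by a chain of inclusions among sets of voters, and carries this bound over to the other contests.

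In this article, we prove both results by naming the winning set in advance. Each ballot is an interval of $k$ candidates, so the ballots can be sorted and there is a middle one. The middle voter forms a majority with the voters on either side. These two majorities decide both the Bloc election and the head-to-head contests. Adjacency needs no separate argument, because the winning set is one voter's ballot. The proof uses only the definitions; in particular, it does not use transitivity of the majority relation.

The tools have a long history. Sorting voters around a median is the idea behind Black's Median Voter Theorem \cite{B48}, and we apply it to ballots instead of first choices. Median rules that select an interval of fixed size are studied, for their strategy-proofness, in \cite{BK24}. In a statistical setting, Gasparin and Ramdas \cite[Theorem 2.7]{GR24} show that the points covered by a majority of equal-width intervals lie in the median interval, and fill it if the intervals have a common point. This is the vote count in our Proposition \ref{votes}(1) and, when $k>m/2$, in Proposition \ref{votes}(2). The special role of the first and last $k$ candidates was noticed in \cite{CPPW}. The existence of Gehrlein-stable sets in this setting is recorded in \cite[Proposition 6]{AE17}, and \cite{DM20} asks when their members lie in the top half of at least half the rankings. Our contribution is the use of the median ballot to connect the vote count with stability.

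Section 2 contains the definitions and an example. In Section 3 we prove the main theorem, show that its hypothesis is sharp, and use the same count to recover the criterion for local stability in \cite{CPPW}. Section 4 applies these results to elections with four to seven candidates, and Section 5 concludes.

\section{Bloc Voting, Single-Peaked Preferences and Stable Sets}

The candidates are numbered $1,\ldots,m$ from left to right; in examples we call them $A,B,C,\ldots$. We write $[a,b]=\{a,a+1,\ldots,b\}$ and call such a set an {\it interval}, or an {\it adjacent} set. There are $N$ voters, each with a strict ranking of all the candidates, and $k$ seats, where $1\le k<m$.

A voter's {\it ballot} is the set of her top $k$ candidates, and each candidate receives one vote from each ballot containing it. A {\it winning set} is a set $W$ of $k$ candidates such that nobody outside $W$ has more votes than a member of $W$. If there are ties, there may be several winning sets.

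\subsection{Single-Peaked Preferences}

A ranking is {\it single-peaked} if, for every $t$, its top $t$ candidates form an interval. This is a standard form of Black's definition; see \cite[Proposition 3.3]{ELP22}. Unless stated otherwise, {\it $N$ is odd and all rankings are single-peaked}.

\medskip
\noindent{\bf Observation:} A voter who prefers $b$ to $c$ also prefers every candidate between them to $c$. Indeed, the candidates she ranks at least as high as $c$ form an interval containing $b$ and $c$.
\medskip

The ballots are intervals of equal size, so sorting them by left endpoint also sorts them by right endpoint.

\begin{definition}
The median ballot $M$ is the ballot in position $(N+1)/2$ when the $N$ ballots are sorted from left to right. A candidate $c$ is central if $k<c\le m-k$.
\end{definition}

\begin{example}\label{ex_first}
Table \ref{profile} shows the rankings of nine voters, with the number of voters holding each ranking in the top row.

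\begin{table}[ht]
\[
\begin{array}{cccc}
3&2&1&3\\ \hline
A&C&C&E\\
B&B&D&D\\
C&A&B&C\\
D&D&E&B\\
E&E&A&A
\end{array}
\]
\caption{A single-peaked profile with nine voters.}\label{profile}
\end{table}

If $k=3$, no candidate is central. The sorted ballots are $ABC$ five times, $BCD$ once and $CDE$ three times, so $M=ABC$. The vote totals of $A,\ldots,E$ are $5,6,9,4,3$, and $M$ wins.

If $k=2$, the sorted ballots are
\[
AB,\ AB,\ AB,\ BC,\ \underline{BC},\ CD,\ DE,\ DE,\ DE,
\]
so $M=BC$. The totals are $3,5,3,4,3$, and $BD$ wins. The member of $M$ who loses is the central candidate $C$.
\end{example}

\subsection{Stable Sets}

One candidate {\it beats} another if more than $N/2$ voters prefer the first to the second. The first notion below goes back to \cite{G85} and \cite{R03}. The second is from \cite{AE17}, and we take it with the majority quota, as in \cite{CPPW}.

\begin{definition}
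A set $W$ is Gehrlein-stable if every member of $W$ beats every candidate outside $W$. It is locally stable if no candidate outside $W$ is ranked above all of $W$ by more than $N/2$ voters.
\end{definition}

A Gehrlein-stable set of $k$ candidates is clearly locally stable.

\section{Bloc Voting with Any Number of Candidates}

Write $M=[p,q]$, where $q=p+k-1$. Let $L$ be the set of voters whose ballots start at or before $p$, and so end at or before $q$. Let $R$ be the set of voters whose ballots start at or after $p$, and so end at or after $q$. Since $M$ is the median ballot,
\[
|L|>N/2\qquad\text{and}\qquad |R|>N/2.
\]
Reversing the spectrum exchanges $L$ with $R$, and the first $k$ candidates with the last $k$. In each proof it is therefore enough to treat one side.

\subsection{Winning Sets}

\begin{proposition}\label{votes}\leavevmode
\begin{enumerate}
\item Every candidate outside $M$ has fewer than $N/2$ votes.
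\item Every non-central member of $M$ has more than $N/2$ votes, and belongs to every winning set.
\end{enumerate}
\end{proposition}

\begin{proof}
1. A candidate $c<p$ gets no vote from $R$.

2. Let $w\in M$ be non-central, say $w\le k$. Every ballot from $L$ starts at or before $p\le w$. Having $k$ members, it ends at or after $k\ge w$. So all of $L$ votes for $w$. By part 1, $w$ has more votes than each of the $m-k$ candidates outside $M$, and hence it wins.
\end{proof}

\subsection{Gehrlein-Stability}

\begin{proposition}\label{stable}
The median ballot is Gehrlein-stable.
\end{proposition}

\begin{proof}
Let $c\notin M$, say $c<p$. The ballot of a voter in $R$ omits $c$ and contains some $b\ge q$. She prefers $b$ to $c$, so by the Observation she prefers every candidate in $[c+1,q]$ to $c$. Thus all these candidates, among them the members of $M$, beat $c$.
\end{proof}

The main theorem follows. Its first special case gives Propositions 4.2 and 4.6 of \cite{CPPW}, and its second is Corollary 4.5 there.

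\begin{theorem}\label{main}
Suppose $N$ is odd and preferences are single-peaked. If a winning set $W$ contains every central candidate, then $W$ is the median ballot, and so it is adjacent and Gehrlein-stable. In particular:
\begin{enumerate}
\item If $k\ge\lceil m/2\rceil$, the winning set is unique, adjacent and Gehrlein-stable.
\item A winning set $[i,i+k-1]$ with $m-2k+1\le i\le k+1$ is Gehrlein-stable.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $W$ contains the central members of $M$ by hypothesis, and the others by Proposition \ref{votes}. Both sets have size $k$, so $W=M$, and Proposition \ref{stable} applies. In case 1 there are no central candidates. In case 2 the set contains them all, since $i\le k+1$ and $i+k-1\ge m-k$.
\end{proof}

This completes the proof of the main result. The rest of the article draws further consequences from it.

First, the theorem extends to even $N$ when the winning set $W$ is unique: if $W$ contains every central candidate, it is adjacent and Gehrlein-stable. Given $w\in W$ and $c\notin W$, add one single-peaked voter who ranks $c$ first. Then $W$ is still a winning set, possibly tied. By Theorem \ref{main}, $W$ is adjacent and $w$ beats $c$ despite the extra voter, and hence also without her.

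Second, the hypothesis on central candidates is sharp. It is remarked in \cite{CPPW} that no other winning sets are guaranteed to be Gehrlein-stable, and seven voters suffice to confirm this.

\begin{proposition}\label{sharp}
Let $W$ be a set of $k$ candidates.
\begin{enumerate}
\item If $W$ is not adjacent, it is not Gehrlein-stable.
\item If $W$ is adjacent and omits a central candidate, there is a single-peaked profile of seven voters in which $W$ is the only winning set and is neither locally stable nor Gehrlein-stable.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Here $W\ne M$, and by Proposition \ref{stable} a member of $M\setminus W$ beats a member of $W\setminus M$.

2. Let $W=[i,i+k-1]$. By symmetry, assume that a central candidate lies to its right, so that $i+2k\le m$. Take three voters with ballot $W$, two with ballot $[i+1,i+k]$ who rank $i+k$ first, and two with ballot $[i+k+1,i+2k]$. (To obtain single-peaked rankings, list the ballot from right to left, and then repeatedly append a neighbor of the interval already listed.) Members of $W$ have at least three votes, and all other candidates have at most two. The last four voters rank $i+k$ above all of $W$: two by construction, and two by the Observation.
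\end{proof}

\subsection{Local Stability}

A {\it gap} of a winning set is a maximal interval of non-winning candidates. For gaps between two winners, the next result is Proposition 4.7 of \cite{CPPW}. The proof below also covers gaps at the ends of the spectrum.

\begin{proposition}\label{gaps}
Let $W$ be a winning set, and let $c$ lie in a gap of size at most $k$. Then fewer than $N/2$ voters rank $c$ above all of $W$. Hence $W$ is locally stable if all its gaps have size at most $k$.
\end{proposition}

\begin{proof}
Suppose a voter ranks $c$ above all of $W$. The candidates she ranks at least as high as $c$ form an interval containing $c$ and no winner. This interval lies in the gap, so it has at most $k$ members, and she votes for $c$. But $c$ has fewer than $N/2$ votes. Otherwise $c$ and the $k$ winners would all have at least $N/2$ votes, and Proposition \ref{votes}(1) would put $k+1$ candidates in $M$.
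\end{proof}

\section{Four to Seven Candidates}

Let $4\le m\le 7$ and $k\ge2$, and suppose the winning set is unique. Theorem \ref{main}(1) covers every pair $(m,k)$ except the four in Table \ref{small}. A ballot containing a candidate $c<k$ also contains $c+1$, so if $c$ wins then so does $c+1$. This and its mirror image rule out all sets except those listed.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|l|l|l}
$(m,k)$ & Always & Always locally stable, & Can fail both\\
 & Gehrlein-stable & never Gehrlein-stable & \\ \hline
$(5,2)$ & $BC$, $CD$ & $BD$ & $AB$, $DE$\\
$(6,2)$ & $CD$ & $BD$, $BE$, $CE$ & $AB$, $BC$, $DE$, $EF$\\
$(7,3)$ & $BCD$, $CDE$, $DEF$ & $BCE$, $CEF$ & $ABC$, $EFG$\\
$(7,2)$ & none & $BE$, $CE$, $CF$ & all adjacent pairs,\\
 & & & $BD$, $BF$, $DF$
\end{tabular}
\caption{Stability of a unique winning set when $2\le k<m/2$ and $m\le7$.}\label{small}
\end{table}

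The first group of sets comes from Theorem \ref{main}, and the second from Propositions \ref{gaps} and \ref{sharp}(1). The adjacent sets in the third group come from Proposition \ref{sharp}(2). The next example settles the remaining three.

\begin{example}
Let $m=7$ and $k=2$. Suppose the ballots $AB$, $BC$, $CD$, $DE$, $EF$, $FG$ are cast by $3,1,1,3,0,3$ voters respectively, and the $DE$ voters rank $E$ first. The vote totals are $3,4,2,4,3,3,3$, so $BD$ wins, yet six of the eleven voters rank $E$ above both winners. The reversed profile handles $DF$.

Now suppose the same ballots are cast by $1,4,0,3,1,4$ voters, where the $BC$ voters rank $C$ first and the $DE$ voters rank $C$ third. The totals are $1,5,4,3,4,5,4$, so $BF$ wins, yet seven of the thirteen voters rank $C$ above both winners.
\end{example}

Table \ref{small} agrees with \cite{CPPW} except on one point. Proposition 4.13 of that paper states that no winning set is guaranteed to be locally stable when $m=7$ and $k=2$. The sets $BE$, $CE$ and $CF$ are exceptions, since their gaps have size at most two.

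\section{Conclusion}

With an odd number of single-peaked voters, the median ballot is Gehrlein-stable for every committee size, and Bloc voting elects all of its non-central members. A Bloc winning set can therefore fail to be Gehrlein-stable only through a center squeeze, in which a central member of the median ballot loses, as in Example \ref{ex_first}. When at least half of the candidates are elected, there is no central candidate to squeeze.

For local stability, Proposition \ref{gaps} gives only a sufficient condition. We have not determined, for general $m$ and $k$, which non-adjacent winning sets with a gap larger than $k$ are guaranteed to be locally stable.

\end{document}
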